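# Epidemic Learning on Incomplete Networks: Randomized Communication Can Skew Influence Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

In Epidemic Learning (EL), every node pushes its model to $s$ random peers and averages the models it receives. Its guarantees assume that all pairs of the $n$ nodes can communicate. We ask whose data EL learns from when the network is only connected. Although every link is bidirectional, the ratio between the weights of two nodes can be exponential in $n$. For degrees between $\delta$ and $(1+\theta)\delta$, with $\theta\le1$, the worst-case ratio is $\exp(\Theta(\theta^2n/\delta^2))$, up to a constant factor. Deleting a matching from a regular expander can give one node a constant share of the total weight. So can random link failures, at any rate, in a one-dimensional lattice. Finally, among all aggregation rules that treat the received models alike, exactly the geometric ones avoid exponential skew.

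## 1 Introduction

In decentralized learning (DL), nodes train a common model by alternating local gradient steps with partial averaging. De Vos et al. [1] proposed EL-Local, in which each node independently sends its model to $s$ random nodes and then takes an unweighted average of its own model and those it received. The mixing matrices are not doubly stochastic. On the complete network, however, symmetry preserves the average model in expectation, and EL-Local achieves linear speedup.

Real networks have missing links. Appendix D of [1] suggests that a few such gaps should matter little, provided that the network stays connected. Related protocols support this view. If nodes average with all their neighbors, pull from random neighbors, or push one at a time, then the weight of a node in the learned objective depends only on its degree. A nearly regular network therefore gives nearly equal weights.

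We show that EL-Local behaves differently. To illustrate, take $s=1$ and a long path, and attach $0,1,2,0,1,2,\dots$ leaves to its successive nodes. The network is periodic, yet each period has exactly $539/540$ times the weight of the preceding one, away from the ends (Section 4). The cause is that simultaneous messages dilute one another at the receiver. This creates a small drift, which accumulates along the network.

**Our contributions**

- We determine the **worst-case skew** of EL-Local (Theorem 1). For fixed $s$, the weights are always within a constant factor of an explicit local formula if and only if the minimum degree is $\Omega(\sqrt n)$. The upper bound uses a new perturbation inequality for Markov chains that needs no mixing assumption.
- We show that the weights can **localize** (Theorem 2). One node can hold a constant share on an expander whose degrees differ by one, and on a typical band network with failed links.
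- We **classify aggregation rules** (Theorem 3). If each of $a$ received models gets weight $w(a)$, then either $w$ is geometric and the weights are local, or the skew is exponential on some bounded-degree trees.
- We derive **lower bounds for learning** (Corollary 1), including one for node-dependent adaptive step-sizes.

*Table 1: Node weights on connected undirected networks.*

| Protocol | Weight of node $i$ | Skew for bounded degrees |
|---|---|---|
| Average with all neighbors | $\propto d_i+1$ | $O(1)$ |
| Pull from $s\le\delta$ neighbors | $\propto d_i$ | $O(1)$ |
| Asynchronous push [2] | $\propto 1/d_i$ | $O(1)$ |
| **EL-Local (this work)** | non-local | up to $e^{\Theta(n)}$ |
| **Push with a geometric rule (this work)** | local, explicit | $O(1)$ |

## 2 Epidemic Learning on Incomplete Networks

### 2.1 Problem statement

Let $G$ be a connected undirected graph on $n\ge2$ nodes. Node $i$ has neighborhood $N(i)$, degree $d_i$ and loss $f^{(i)}$. We write $\delta$ and $\Delta$ for the minimum and maximum degree, and set $\theta:=\Delta/\delta-1$. The nodes wish to minimize $F:=\frac1n\sum_if^{(i)}$. As in [1], heterogeneity is measured by a bound $\mathcal H^2$ on $\frac1n\sum_i\|\nabla f^{(i)}-\nabla F\|^2$.

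### 2.2 Description of the algorithm

In round $t$, each node $j$ takes a gradient step to obtain $x^{(j)}_{t+1/2}$. It sends this model to a uniformly random set of $\min\{s,d_j\}$ neighbors, chosen independently of everything else. A given neighbor is thus chosen with probability
$$p_j:=\min\{1,s/d_j\}.$$
If node $i$ hears from the set $\mathcal S^{(i)}_t$, it computes
$$x^{(i)}_{t+1}=x^{(i)}_{t+1/2}+w(|\mathcal S_t^{(i)}|)\sum_{j\in\mathcal S_t^{(i)}}\big(x^{(j)}_{t+1/2}-x^{(i)}_{t+1/2}\big),$$
keeping its model if the set is empty. An *aggregation rule* is any function $w$ with $0<w(a)\le1/a$ for all integers $a\ge1$. **EL-Local** is the rule $w(a)=1/(a+1)$.

**Node weights.** Let $P$ be the expected mixing matrix. It is stochastic and irreducible, so it has a unique stationary distribution $\pi$. Under pure averaging, every expected model tends in time average to $\sum_i\pi_ix_0^{(i)}$. With small step-sizes, the objective pursued is $F_\pi:=\sum_i\pi_if^{(i)}$; see [3] and Corollary 1(b).

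The *skew* is $\kappa:=\max_i\pi_i/\min_i\pi_i$, as in [4]. We also use the *bulk skew* $\tau\le\kappa$, the ratio of the $\lceil n/3\rceil$-th largest weight to the $\lceil n/3\rceil$-th smallest. On a regular network $P$ is symmetric, so $\kappa=1$.

## 3 Theoretical Analysis

### 3.1 Node weights under EL

Let $\lambda_i:=\sum_{j\in N(i)}p_j$ be the expected number of models that node $i$ receives. The local approximation to its weight is
$$\mu_i:=\frac{p_i}{\mathbb E\big[1/(2+|\mathcal S_t^{(i)}|)\big]}\in\big[p_i(1+\lambda_i),\;p_i(2+\lambda_i)\big].$$

> **Theorem 1.** There are absolute constants $c,C>0$ such that EL-Local satisfies the following.
>
> **a)** For every network, every $s\geq 1$ and all nodes $i,j$,
> $$\Big|\log\frac{\pi_i}{\pi_j}-\log\frac{\mu_i}{\mu_j}\Big|\le C\,\frac{s^2n}{\delta^2}.$$
> **b)** If $\delta\ge\max\{s,3\}$ and $\theta\le1$, then
> $$\log\kappa\le C\Big(\theta+\frac{\theta^2n}{\delta^2}\Big).$$
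> **c)** Let $\max\{s,3\}\le\delta<\Delta\le2\delta$, and let $n$ be a multiple of $12\Delta+6\delta$. Some network with these parameters has
> $$\log\kappa\ge\log\tau\ge c\,\frac{\theta^2n}{\delta^2}-C.$$

The networks in part (c) are long and deliberately constructed. The next theorem shows that either feature can be dropped while the weights remain far from uniform.

An *expander family* is a sequence of bounded-degree graphs of unbounded size whose second Laplacian eigenvalue stays bounded away from zero. The *band network* $G_n(k,\varphi)$ has nodes $1,\dots,n$ and all links $\{i,i+1\}$. Each *chord* $\{i,j\}$ with $2\le|i-j|\le k$ is present unless it has failed. Failures are permanent and independent, each with probability $\varphi$. This network is always connected.

> **Theorem 2.** Consider EL-Local.
>
> **a)** For every $\delta\ge\max\{s,3\}$, there is an expander family with degrees in $\{\delta,\delta+1\}$ on which $\max_i\pi_i$ is bounded away from zero.
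>
> **b)** For every $k\ge\max\{s,3\}$ and $\varphi\in(0,1)$, there is $C=C(s,k,\varphi)$ such that on $G_n(k,\varphi)$, for every $\varepsilon>0$,
> $$\sup_n\mathbb E\Big[\frac1{\max_i\pi_i}\Big]\le C,\qquad \limsup_{n\to\infty}\Pr\big(\log\tau\le\varepsilon\sqrt n\big)\le C\varepsilon .$$

**Remark 1.** Consider the networks built for Theorem 2(a), or for Theorem 1(c) with $\Delta=\delta+1$. The number of nodes of degree $\delta$ is even and at least $2\delta+2$. By Dirac's theorem on Hamilton cycles, these nodes can be paired using non-edges. Each such network therefore arises from a regular network, on which EL-Local is unbiased, by removing *at most one link per node*.

We next ask whether another rule would do better.

> **Theorem 3.** Fix $s\ge1$ and an aggregation rule $w$.
>
> **a)** If $w(a)=w(1)\rho^{a-1}$ for some $\rho\in(0,1)$, then on every network
> $$\pi_i\propto\frac{p_i}{\prod_{j\in N(i)\cup\{i\}}\big(1-(1-\rho)p_j\big)},\qquad\text{and so}\quad\kappa\le\Delta\rho^{-\Delta-1}.$$
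> **b)** Otherwise, there are arbitrarily large bounded-degree trees with $\tau\ge e^{\Omega(n)}$. There is also an expander family on which $\max_i\pi_i$ is bounded away from zero.

These effects are visible on the simplest losses. Let $f^{(i)}(x)=\frac12(x-h_i)^2$ on $\mathbb R$, with exact gradients and $x_0^{(i)}=0$. Here $\mathcal H^2$ is the variance of the entries of $h$. We use the error criterion of [1],
$$\mathrm{Err}_t:=\frac1n\sum_i\mathbb E\,|F'(x_t^{(i)})|^2 .$$

> **Corollary 1.** Consider any aggregation rule and any network.
>
> **a)** If $\tau\ge6$, there is $h\in\{0,1\}^n$ with the following properties. For every common deterministic schedule of step-sizes in $[0,1]$, we have $\mathrm{Err}_t\ge1/108$ for all $t$. If each node chooses its step-sizes in $[0,1]$ adaptively from the past, the same bound holds for all $t\le\tau/6$.
>
> **b)** For every $\mathcal H$, there is $h$ such that, with constant step-size $\gamma$,
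> $$\liminf_{\gamma\to0}\,\liminf_{t\to\infty}\mathrm{Err}_t\ge(n\|\pi\|_2^2-1)\,\mathcal H^2 .$$

The proofs are in Appendix A.

### 3.2 Discussion and comparison to prior results

**Linear speedup.** On the complete network, the leading term in the rate of [1] is of order $1/\sqrt{nT}$ after $T$ rounds. On the expanders of Theorem 2(a), Corollary 1(b) instead gives a limiting error $\Omega(n\mathcal H^2)$, which grows with the number of nodes.

**When missing links are harmless.** At a critical point of $F_\pi$, we have $\nabla F=\sum_i(\frac1n-\pi_i)(\nabla f^{(i)}-\nabla F)$. Hence $\|\nabla F\|\le(\kappa-1)\mathcal H$ there. Theorem 1(b) thus confirms the suggestion of [1] when $\theta$ and $\theta\sqrt n/\delta$ are both small. This covers a complete network in which every node loses a small fraction of its links.

**Correcting the weights.** Morral et al. [3] remove the bias by scaling the step-size of node $i$ by $1/\pi_i$. For EL-Local on the networks of Theorem 1(c), any such correction with step-sizes in $[0,1]$ needs $\exp(\Omega(\theta^2n/\delta^2))$ rounds. For a geometric rule, each node can compute its factor from its own and its neighbors' degrees.

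Theorem 3 concerns rules that treat all senders alike. A receiver that knows the degrees within distance two can also symmetrize $P$, by multiplying the weight of sender $j$ by the Metropolis factor $\min\{1,P_{ji}/P_{ij}\}$.

**Origin of the drift.** Since $1/(a+1)=\int_0^1\rho^a\,d\rho$, EL-Local is a mixture of geometric rules. Each of them yields a reversible chain with local weights, while their mixture drifts. This is an instance of Parrondo's paradox [5].

## 4 Evaluation

We evaluate the example of Section 1 exactly; we report no training experiments. By Lemma 3 below, each path node multiplies the normalized stationary flow by $(1-p_{\rm left}b)/(1-p_{\rm right}b)$. Here $b=1/(3+\text{number of its leaves})$.

| Degree | $p_{\rm left}$ | $p_{\rm right}$ | $b$ | Factor |
|---|---|---|---|---|
| 2 | 1/4 | 1/3 | 1/3 | 33/32 |
| 3 | 1/2 | 1/4 | 1/4 | 14/15 |
| 4 | 1/3 | 1/2 | 1/5 | 28/27 |

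The product is $539/540$ for every six nodes. The accumulated factor is about $3\%$ for $96$ nodes and exceeds $10^{13}$ for $10^5$ nodes. The drift is therefore a phenomenon of large networks and is easy to miss in small ones.

## 5 Related Work

**Row-stochastic mixing.** The closest work is that of Morral, Bianchi and Fort [3]. Under contraction, stability and regularity conditions, they prove convergence to the critical points of $F_\pi$ for independent random mixing matrices. They treat $\pi$ as given, whereas we determine how it depends on the network. Frasca and Hendrickx [6] bound the fluctuations of the consensus value when $\pi$ is uniform.

**Directed and time-varying topologies.** Exponential skew is known on directed graphs [7], even with a constant spectral gap [4]. Equal-neighbor averaging and random walks can also be exponentially slow on designed sequences of undirected graphs [8, 9]. In our setting the network is fixed and undirected, its degrees may differ by only one, and peers are sampled uniformly.

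**Perturbation of Markov chains.** O'Cinneide [10] shows that relative errors $\varepsilon$ in the transition probabilities change the logarithms of the stationary weights by $O(n\varepsilon)$. Finer bounds use hitting probabilities [11] or mixing times [12]. For simple random walk and small $\varepsilon$, our Lemma 2 gives $O(n\varepsilon/\delta)$ from the minimum degree alone. The extra factor $1/\delta$ is what yields the threshold $\sqrt n$.

**Random environments.** Theorem 2(b) uses the random potential idea of Sinai [13] and Golosov [14]. What is new is that the failure of *undirected* links produces such a potential.

## 6 Conclusions

Connectivity, near-regularity and expansion together do not ensure that EL-Local learns from all nodes. We have determined its worst-case skew for comparable degrees, and identified the geometric rules as the only ones that avoid exponential skew. Two questions remain open: the optimal dependence on $s$ in Theorem 1(a), and the effect of random failures in lattices of higher dimension.

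# Appendix

## Organization

- Appendix A states three lemmas and derives the results of Section 3 from them.
- Appendix B proves the lemmas.

## A Proofs of the Main Results

**Notation.** Given a list of probabilities, let $Z$ be a sum of independent Bernoulli variables with those parameters. Define
$$m:=\mathbb E\,w(1+Z),\qquad b:=1-\frac{\mathbb E\,w(2+Z)}{\mathbb E\,w(1+Z)}<1.$$
For a set $S$ of nodes, $m(S)$ and $b(S)$ refer to the list $(p_j)_{j\in S}$. Since senders act independently,
$$P_{ij}=p_j\,m(N(i)\setminus\{j\})\quad(j\in N(i)),\qquad m(S\cup\{k\})=m(S)\big(1-p_kb(S)\big)\quad(k\notin S).\tag{1}$$
The constants $c,C$ may change from line to line. They are absolute in Appendix A.2.

### A.1 Proof steps

**Dilution at a receiver.** We first control $m$ and $b$.

> **Lemma 1.** For EL-Local and a list with sum $\lambda$,
> $$\frac1{2+\lambda}\le m\le\frac1{1+\lambda},\qquad\frac1{3+\lambda}\le b\le\frac13 .$$
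> For each entry $p$ of the list,
> $$\frac1{3(3+\lambda)^2}\le-\frac{\partial b}{\partial p}\le\frac5{\lambda^2},\qquad0\le-\frac{\partial\log m}{\partial p}\le\frac2\lambda .$$

**Stability of nearly reversible chains.** The next lemma yields the upper bounds. Write $\operatorname{osc}(f):=\log(\max f/\min f)$.

> **Lemma 2.** On a connected graph, let $q_i>0$ and $\Lambda_i:=\sum_{j\in N(i)}q_j$. Suppose that positive numbers $f_i$ and $r_{ij}$ satisfy
> $$\sum_{j\in N(i)}q_j\,(f_ir_{ij}-f_jr_{ji})=0\quad\text{for all }i.\tag{2}$$
> (a) If $|\log r_{ij}|\le1$ for all adjacent $i,j$, then $\operatorname{osc}(f)\le2n$.
>
> (b) If $|r_{ij}-1|\le\varepsilon_i\le\min\{\eta\Lambda_i,1/128\}$ for all adjacent $i,j$, then $\operatorname{osc}(f)\le1024\,\eta\sum_iq_i$.

**Drift across a cluster.** On a bridge $ij$, stationarity gives $\pi_iP_{ij}=\pi_jP_{ji}$. We may therefore define its *potential*
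$$V(ij):=\log\frac{\pi_iP_{ij}}{p_ip_j}.$$
A *cluster* is a connected set $\Gamma$ joined to the other nodes by exactly two edges $u'u$ and $vv'$, both of them bridges, with *ends* $u,v\in\Gamma$. It is *symmetric* if $u=v$, or if an automorphism of $G[\Gamma]$ exchanges $u$ and $v$.

> **Lemma 3.** For any rule, $V(vv')-V(u'u)$ depends only on $(G[\Gamma],u,v)$, $p_{u'}$ and $p_{v'}$. If $\Gamma$ is symmetric, then
> $$V(vv')-V(u'u)=\log\frac{1-p_{u'}b_\Gamma}{1-p_{v'}b_\Gamma},$$
> where $b_\Gamma$ depends only on $(G[\Gamma],u,v)$. Let $S:=N(u)\cap\Gamma$. If $u=v$, then $b_\Gamma=b(S)$. Otherwise, $b_\Gamma$ is a convex combination of the numbers $b(S\setminus\{j\})$, $j\in S$.

All our constructions use three symmetric clusters $X,A,B$. The ends of $X$ have sending probability $p$, and the ends of $A$ and $B$ have sending probability $p'<p$. Let $R_K$ be the chain $B,X,A,B,X,A,\dots$ with $K$ periods, in which consecutive clusters are joined by a bridge. Put
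$$g(b):=\log\frac{1-p'b}{1-pb},\qquad g'(b)=\frac{p-p'}{(1-pb)(1-p'b)}>0 .$$
By Lemma 3, the clusters $B,X,A$ contribute $g(b_B)$, $0$ and $-g(b_A)$. Hence, away from the ends of the chain, $V$ changes over each period by
$$\omega:=g(b_B)-g(b_A).\tag{3}$$

### A.2 Proof of Theorem 1

**Factorization.** Fix $b_*\in[0,1/3]$ and, for each $i$, a neighbor $k=k(i)$. Set
$$q_j:=\frac{p_j}{1-p_jb_*},\qquad a_i:=(1-p_kb_*)\,m(N(i)\setminus\{k\}),\qquad r_{ij}:=\frac{P_{ij}}{a_iq_j}.$$
Then $p_j\le q_j\le\frac32p_j$ and $r_{ik}=1$. For $j\ne k$, write $b=b(N(i)\setminus\{j,k\})$. By (1),
$$r_{ij}=\frac{1-p_kb}{1-p_jb}\Big/\frac{1-p_kb_*}{1-p_jb_*}.$$
The mean value theorem gives $|\log r_{ij}|\le\frac94|p_j-p_k||b-b_*|\le\frac34$. Consequently,
$$|r_{ij}-1|\le5\,|p_j-p_k|\,|b-b_*|.\tag{4}$$
With $f_i:=\pi_ia_i/q_i$, we have $\pi_iP_{ij}=q_iq_jf_ir_{ij}$. Thus (2) holds, and Lemma 2(a) always applies.

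**Part (a).** Take $b_*=1/3$ and let $\bar p:=\max_jp_j\le s/\delta$. Lemma 1 gives $|b-b_*|\le\min\{\lambda_i/9,1/3\}$. By (4), we may take $\varepsilon_i=\bar p\min\{\Lambda_i,2\}$.

If $\bar p\le1/256$, Lemma 2(b) gives $\operatorname{osc}(f)\le Cn\bar p^2$. Otherwise, Lemma 2(a) gives the same bound. Since $\mu_i=p_i/m(N(i))$, identity (1) shows that
$$|\log(q_i/a_i)-\log\mu_i|\le C\bar p\le Cn\bar p^2,$$
where we used $n\bar p\ge1$. This proves (a).

**Part (b).** We may assume that $\theta>0$. Let $b_*$ be the value of $b$ for the list of $\delta-2$ entries equal to $s/\Delta$. This list has sum at least $s/6$. After padding it with zeros, we obtain the list of $N(i)\setminus\{j,k\}$ by increasing its entries. The total increase is at most
$$(\Delta-2)s/\delta-(\delta-2)s/\Delta\le2\theta s.$$
Lemma 1 gives $|b-b_*|\le360\,\theta/s$. Also $|p_j-p_k|\le\theta s/\delta$, so (4) yields
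$$|r_{ij}-1|\le\varepsilon:=1800\,\theta^2/\delta .$$

We have $\Lambda_i\ge s/2$ and $\sum_iq_i\le\frac32ns/\delta$. If $\varepsilon\le1/128$, Lemma 2(b) with $\eta=2\varepsilon/s$ gives $\operatorname{osc}(f)\le C\theta^2n/\delta^2$. Otherwise $\delta\le C\theta^2\le C$, so $\theta^2/\delta^2\ge c$, and Lemma 2(a) gives the same bound.

Comparing in the same way with $\delta-1$ entries equal to $s/\Delta$, we see that $\log m(N(i)\setminus\{k\})$ varies over $i$ by $O(\theta)$. So do $\log q_i$ and $\log(1-p_kb_*)$. Since $\pi_i=f_iq_i/a_i$, part (b) follows.

**Part (c).** For $3\le e\le d$, define a cluster $\Gamma(d,e)$ with four layers $\{u\},U,U',\{v\}$, where $U$ and $U'$ are copies of $\mathbb Z_{d-1}$. Join $u$ to all of $U$, and $v$ to all of $U'$. Join $x\in U$ to $y\in U'$ when $x+y\in\{0,\dots,e-2\}$ modulo $d-1$. This cluster is symmetric and has $2d$ nodes. Counting bridges, its ends have degree $d$, and its other nodes have degree $e$.

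Take
$$X=\Gamma(\delta,\delta),\qquad A=\Gamma(\Delta,\delta),\qquad B=\Gamma(\Delta,\Delta),$$
so that $p=s/\delta$ and $p'=s/\Delta$. Let $G=R_K$, where $K=n/(4\Delta+2\delta)$ is a multiple of $3$ and $K\ge n/(10\delta)$. The two extreme nodes have degree $\Delta-1\ge\delta$.

The values $b_A$ and $b_B$ come from lists of $\Delta-2$ entries equal to $p$ and $p'$, respectively. We have $g'\ge p-p'=\theta s/\Delta$ on $[0,1/3]$. Lemma 1 and (3) therefore give
$$\omega\ge\frac{(\Delta-2)(p-p')^2}{3(3+2s)^2}\ge\frac{\theta^2}{300\,\delta}.$$

The layers of $G$ form a path, and for adjacent nodes $P_{ij}$ depends only on the layers of $i$ and $j$. We can thus solve the detailed balance equations layer by layer. It follows that $\pi$ is constant on layers and that $\pi_j/\pi_i=P_{ij}/P_{ji}$ on edges.

Each list $N(i)\setminus\{j\}$ has sum in $[s/3,2s]$, so these ratios lie in $[1/12,12]$ by Lemma 1. Hence $\log\pi_i=t\omega+\text{const}+O(1)$ for every node $i$ in period $t$. Comparing the first and last $K/3$ periods gives $\log\tau\ge K\omega/3-C$, which proves (c). ∎

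### A.3 Proof of Theorem 2

**Part (a).** Use the chain $R_K$ just constructed, with $\Delta=\delta+1$. Take a rooted tree whose leaves are all at depth $H$ and whose other nodes have degree $D:=\Delta$. Replace each edge by a copy of $R_K$, linking its two extreme nodes to the parent and the child. Orient each copy so that its potential decreases away from the root. Finally, join the leaves by a $(D-1)$-regular expander, which exists for all large $H$ [15]. All degrees lie in $\{\delta,\delta+1\}$.

*Weights.* Classify the tree nodes by depth, and the other nodes by the depth of their copy and their layer in it. The classes form a tree, apart from the edges inside the leaf class. For adjacent nodes, $P_{ij}$ depends only on their classes. So detailed balance again holds, and $\pi$ is constant on classes.

The ratio of a child's weight to its parent's is a product of factors $P_{ij}/P_{ji}$ along a path. All but boundedly many of these are the same as in $R_K$. The ratio is therefore at most $Ce^{-K|\omega|}$, with $C$ independent of $K$ and $H$. Fix $K$ so that this is at most $1/(2D)$.

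There are at most $D^j$ tree nodes at depth $j$, so the tree nodes have total weight at most $2\pi_{\rm root}$. Each copy of $R_K$ weighs at most a constant times its parent. Hence $\pi_{\rm root}\ge c$, uniformly in $H$.

*Expansion.* Let $y$ be a function on the nodes, shifted to have mean zero on the leaves. Let $\mathcal E:=\sum_{\text{edges }ij}(y_i-y_j)^2$, and let $Y_j$ be the sum of $y^2$ over the tree nodes at height $j$. The leaf expander gives $Y_0\le C\mathcal E$.

For a parent $x$ and a child $z$, we have $y_x^2\le\frac32y_z^2+3(y_x-y_z)^2$. Averaging over the children, of which there are at least two, gives
$$Y_j\le\tfrac34Y_{j-1}+C\mathcal E_j,$$
where $\mathcal E_j$ is the part of $\mathcal E$ between heights $j-1$ and $j$. Thus $\sum_jY_j\le C\mathcal E$. Each copy of $R_K$ has bounded size and is attached to a tree node, so $\sum_iy_i^2\le C\mathcal E$. The second Laplacian eigenvalue is therefore at least $1/C$.

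**Part (b).** Constants may now depend on $s,k,\varphi$. Sample the chords on all of $\mathbb Z$, and view $G_n(k,\varphi)$ as the subgraph induced on $\{1,\dots,n\}$. For adjacent nodes, $\pi_j\ge\pi_iP_{ij}\ge c\pi_i$. Hence
$$|\log\pi_i-\log\pi_j|\le C|i-j|,\qquad|V(ij)-\log\pi_i|\le C\ \text{ for each bridge }ij.\tag{5}$$

*Renewal structure.* Call $z$ a *renewal* if no surviving chord $\{i,j\}$, $i<j$, has $i\le z+1$ and $j\ge z$. Then $z$ and $z+1$ have degree $2$, and the link between them is a bridge. This event has positive probability and depends only on the chords with left endpoint in $[z-k,z+1]$. The distance to the next renewal therefore has exponential tails.

Reveal the chords in order of their left endpoints. At a renewal $z$, all revealed surviving chords end before $z$. So the *blocks* between successive renewals are independent and identically distributed. A given block of length $\ell$ with $a$ chords has probability $(1-\varphi)^a\varphi^{(k-1)\ell-a}$. In particular, the law of a block is invariant under reflection.

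By Lemma 3, the increment $\xi$ of $V$ between successive renewal links is a function of the block, and reflection changes its sign. Thus $\xi$ is symmetric, and $|\xi|\le C\ell$ by (5).

*The increment is not identically zero.* Let $A$ and $B$ each consist of $2k+2$ consecutive nodes. In $A$, keep only the internal chords at its two ends. In $B$, keep all internal chords. Both are symmetric clusters with ends of degree $k+1$, so
$$p'=s/(k+1)<p:=\min\{1,s/2\}.$$
The internal neighbors of an end have degree at most $3$ in $A$, and at least $k+1$ in $B$. Since $s/(k+1)<\min\{1,s/3\}$, Lemmas 1 and 3 give $b_A<b_B$.

Now place a node of degree $2$, then $A$, then $B$, then a node of degree $2$ between two renewal links. This configuration has positive probability. Its total increment is
$$-g(1/3)-g(b_A)+g(b_B)+g(1/3)>0 .$$
Hence one of its blocks has a nonzero increment, and $0<\mathbb E\xi^2<\infty$.

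*Largest weight.* We use Kozlov's estimate [16]. A random walk $(\Sigma_j)$ started at zero, with centered steps of finite positive variance, satisfies
$$\Pr\big(\max\nolimits_{j\le J}\Sigma_j\le x\big)\le C(1+x)/\sqrt J\qquad(x\ge0,\ J\ge1).\tag{6}$$
Fix a node $i$ and put $N=n+1-i$. Let $z_0<z_1<\cdots$ be the renewals in $[i+k,\infty)$. Let $\Sigma_j$ be the sum of the increments from $z_0$ to $z_j$; this walk is independent of $z_0$. Define
$$M_+:=\Big(\max_{j:\,z_j\le n-2}\Sigma_j-C_0(z_0-i)\Big)_+,$$
with $M_+=0$ if there is no such $j$. For large $C_0$, (5) gives $\pi_i/\max\pi\le e^{-M_+}$.

Choose $\beta\in(0,1/2]$ such that $\mathbb Ee^{\beta C_0(z_0-i)}<\infty$, and let $J=\lfloor N/(2\mathbb E\ell)\rfloor$. Chebyshev's inequality gives $\Pr(z_J>n-2)\le C/N$. Integrating (6), we obtain
$$\mathbb Ee^{-\beta M_+}\le\frac CN+C\,\mathbb Ee^{-\beta\max_{j\le J}\Sigma_j}\le\frac C{\sqrt N}.$$

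Define $M_-$ by reflection about $i$. The variable $M_+$ depends only on chords contained in $[i,\infty)$, and $M_-$ only on chords contained in $(-\infty,i]$. They are therefore independent. Since $\pi_i/\max\pi\le e^{-\beta(M_++M_-)}$,
$$\mathbb E\frac1{\max\pi}=\sum_i\mathbb E\frac{\pi_i}{\max\pi}\le\sum_i\frac C{\sqrt{i(n+1-i)}}\le C .$$

*Bulk skew.* Fix $0<x<y<1$. The number of blocks between $xn$ and $yn$ is asymptotic to $(y-x)n/\mathbb E\ell$. By (5), the incomplete blocks contribute an amount that is bounded in probability. Anscombe's central limit theorem for randomly indexed sums gives
$$n^{-1/2}\log\frac{\pi_{\lceil yn\rceil}}{\pi_{\lceil xn\rceil}}\ \Rightarrow\ \mathcal N\Big(0,\,(y-x)\frac{\mathbb E\xi^2}{\mathbb E\ell}\Big).$$
Call an ordered pair $(i,j)$ *close* if $|\log(\pi_i/\pi_j)|\le\varepsilon\sqrt n$. By bounded convergence, the expected fraction of close pairs has a limit of at most $C\varepsilon\iint|x-y|^{-1/2}\,dx\,dy\le C\varepsilon$.

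If $\log\tau\le\varepsilon\sqrt n$, then the nodes ranked between the two weights defining $\tau$ are pairwise close. There are at least $n/3$ of them, so at least $1/9$ of all pairs are close. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 3

**Part (a).** Let $\phi_j:=1-(1-\rho)p_j\in[\rho,1]$ and $\Phi_i:=\prod_{j\in N(i)}\phi_j$. By (1), $P_{ij}=w(1)\Phi_ip_j/\phi_j$. Thus $\pi_i\propto p_i/(\phi_i\Phi_i)$ satisfies detailed balance. The bound on $\kappa$ follows from $1/\Delta\le p_i\le1$.

**Part (b).** Since $w(a)\le1/a$, a constant ratio $w(a+1)/w(a)$ would be less than $1$, which is case (a). So there is $k\ge1$ with
$$w(k+2)/w(k+1)\ne w(2)/w(1).$$
To *attach a star* to a node means to give it a new neighbor that carries $M-1$ leaves. We use three clusters with $u=v$:

- $X$ is a single node.
- $A$ is a node with $k+s$ attached stars.
- $B$ is a node with $k$ leaves and $s$ attached stars.

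Then $p=\min\{1,s/2\}>p'=s/(k+s+2)$. A leaf always sends, whereas the center of a star sends to a given neighbor with probability $s/M$. As $M\to\infty$,
$$b_A\to1-\frac{w(2)}{w(1)},\qquad b_B\to1-\frac{w(k+2)}{w(k+1)}.$$
Fix $M$ such that $b_A\ne b_B$. Then $\omega\ne0$ by (3).

The chain $R_K$ is a bounded-degree tree, and adjacent weights differ by a bounded factor. Comparing its first and last thirds gives $\log\tau\ge K|\omega|/3-C$ for $K$ divisible by $3$.

For the expander family, repeat the proof of Theorem 2(a) with this chain and $D=4$, treating each node of $R_K$ as its own layer. The classes again form a tree, and the argument is unchanged. ∎

### A.5 Proof of Corollary 1

**Part (a).** Let $S$ and $U$ be the sets of the $\lceil n/3\rceil$ lightest and heaviest nodes, and take $h=\mathbf 1_S$. The minimizer of $F$ is $|S|/n\ge1/3$. For every $k\geq 0$, stationarity gives
$$\frac1{|U|}\sum_{i\in U}(P^kh)_i\le\frac{\pi(S)}{|U|\min_{i\in U}\pi_i}\le\frac1\tau .$$

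With a common schedule, $\mathbb Ex_{t+1}=P\big((1-\gamma_t)\mathbb Ex_t+\gamma_th\big)$. So $\mathbb Ex_t$ is a convex combination of $0$ and the vectors $P^kh$.

With adaptive step-sizes, $0\le x_{t+1/2}\le x_t+h$ entrywise. The mixing matrix is independent of $x_t$, so $\mathbb Ex_t\le\sum_{k=1}^tP^kh$.

In both cases, the average of $\mathbb Ex_t$ over $U$ is at most $1/6$ for the stated range of $t$. Jensen's inequality gives $\mathrm{Err}_t\ge\frac13\cdot\frac1{36}$.

**Part (b).** The claim is trivial if $\pi$ is uniform. Otherwise, take $h_i$ proportional to $n\pi_i-1$, with variance $\mathcal H^2$. Then $F'(x)=x$ and $(\pi^\top h)^2=(n\|\pi\|_2^2-1)\mathcal H^2$. As $t\to\infty$,
$$\mathbb Ex_t\to\gamma\sum_{k\ge1}(1-\gamma)^{k-1}P^kh .$$
Since $P$ is irreducible, this tends to $(\pi^\top h)\mathbf 1$ as $\gamma\to0$. Jensen's inequality concludes the proof. ∎

## B Proof of the Main Lemmas

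### B.1 Proof of Lemma 1

Let $\psi(v):=(1-v)\prod_j(1-p_jv)$ on $[0,1]$. Since $\psi(v)=\mathbb E(1-v)^{1+Z}$,
$$m=\mathbb E\frac1{2+Z}=\int_0^1\psi(v)\,dv,\qquad mb=\mathbb E\frac1{(2+Z)(3+Z)}=\int_0^1v\,\psi(v)\,dv .$$
Jensen's inequality and $\psi(v)\le e^{-(1+\lambda)v}$ give the bounds on $m$. Clearly $b\le1/3$. Two decreasing functions of $Z$ are nonnegatively correlated, so $b\ge\mathbb E\frac1{3+Z}\ge\frac1{3+\lambda}$.

Let $\zeta$ have density $\psi/m$, so that $\mathbb E\zeta=b$. The function $\psi(v)e^{(1+\lambda)v}$ is nonincreasing, so $\zeta$ is stochastically dominated by an exponential variable of rate $1+\lambda$. Since $\psi$ is nonincreasing, $\zeta$ is a mixture of uniform laws on intervals $[0,x]$, and hence $\mathbb E\zeta^2\ge\frac43b^2$. Together, these give
$$b\le\frac1{1+\lambda},\qquad\frac{b^2}3\le\operatorname{Var}\zeta\le\frac2{(1+\lambda)^2}.\tag{7}$$

Now let $m_0,b_0,\zeta_0,\lambda_0$ refer to the list with the entry $p$ removed. Then $m=m_0(1-pb_0)$ and $b=(b_0-p\,\mathbb E\zeta_0^2)/(1-pb_0)$. Differentiating,
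$$-\frac{\partial\log m}{\partial p}=\frac{b_0}{1-pb_0},\qquad-\frac{\partial b}{\partial p}=\frac{\operatorname{Var}\zeta_0}{(1-pb_0)^2}.$$
The claims follow from (7), using $\frac23\le1-pb_0\le1$ and $\lambda_0\le\lambda\le1+\lambda_0$. ∎

### B.2 Proof of Lemma 2

**Property (a).** This is the classical bound of [10]. By (2), $f$ is stationary for the rates $q_iq_jr_{ij}$. By the Markov chain tree theorem, $f_i$ is proportional to the sum, over spanning trees directed toward $i$, of the products of their rates. Changing the root alters each product by a factor of at most $e^{2(n-1)}$.

**Property (b).** We show that almost every level of $\log f$ lies in an interval whose length is at most $512\eta$ times the $q$-mass it carries. We then use the covering argument from the Hardy–Littlewood maximal inequality.

Fix $t$ strictly between the extreme values of $\log f$ and different from all its values. Rescale $f$ so that $t=0$. Put $y_i:=f_i-1$ and $e_i:=\varepsilon_if_i$. Then
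$$f_ir_{ij}-f_jr_{ji}=y_i-y_j+z_{ij},\qquad|z_{ij}|\le e_i+e_j .$$
Let $\mathcal B:=\{i:e_i>|y_i|/2\}$. For every $i$,
$$e_i\le|y_i|/2+e_i\mathbf 1_{i\in\mathcal B}.\tag{8}$$
Define
$$D:=\sum_{i\in\mathcal B}q_i\Lambda_ie_i,\qquad X:=\sum_{\substack{i,\ j\in N(i)\\y_i>0>y_j}}q_iq_j(|y_i|+|y_j|),\qquad Y:=\sum_{i\in\mathcal B}q_i\sum_{j\in N(i)}q_j|y_j| .$$

*Balance across the cut.* Multiply (2) by $q_i$ and sum over the nodes with $y_i>0$. The edges inside this set cancel. By (8),
$$X\le\sum_{\substack{i,\ j\in N(i)\\y_i>0>y_j}}q_iq_j(e_i+e_j)\le X/2+D.$$
Thus $X\le2D$. Connectivity gives $X>0$, so $\mathcal B$ is nonempty.

*Balance at the nodes of $\mathcal B$.* We have $|y_j|=\operatorname{sign}(y_i)\,y_j+2|y_j|\mathbf 1_{y_iy_j<0}$. Hence (2) implies
$$\sum_{j\in N(i)}q_j|y_j|\le\Lambda_i(|y_i|+e_i)+\sum_{j\in N(i)}q_je_j+2\sum_{\substack{j\in N(i)\\y_iy_j<0}}q_j|y_j| .$$
Multiply by $q_i$ and sum over $i\in\mathcal B$. The first term contributes at most $3D$, by the definition of $\mathcal B$. The second contributes at most $Y/2+D$, by (8). The third contributes at most $2X\le4D$. Therefore $Y\le16D$.

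*A heavy interval.* It follows that some $i\in\mathcal B$ satisfies $\sum_{j\in N(i)}q_j|y_j|\le16\Lambda_ie_i$. Membership in $\mathcal B$ gives $\varepsilon_i>0$ and $f_i<1/(1-2\varepsilon_i)\le2$, so $e_i\le2\varepsilon_i$.

By Markov's inequality, the neighbors $j$ with $|y_j|\le64\varepsilon_i$ have total $q$-mass at least $\Lambda_i/2$. Since $64\varepsilon_i\le1/2$, they satisfy $|\log f_j|\le128\varepsilon_i$. Undoing the rescaling, we obtain a closed interval $I_t$ centered at $t$ such that
$$0<|I_t|=256\,\varepsilon_i\le256\,\eta\Lambda_i\le512\,\eta\sum_{j:\ \log f_j\in I_t}q_j .$$

*Covering.* Any compact set of admissible levels is covered by finitely many of these intervals. In a minimal such cover, no real number lies in three intervals. The compact set therefore has measure at most $1024\,\eta\sum_jq_j$. All but finitely many levels in an interval of length $\operatorname{osc}(f)$ are admissible, which proves the lemma. ∎

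### B.3 Proof of Lemma 3

If $u=v$, then (1) gives $P_{uv'}/p_{v'}=m(S)(1-p_{u'}b(S))$, and likewise with $u'$ and $v'$ exchanged. The claims follow.

Suppose that $u\ne v$. Let $\chi(j)$ be the probability that the chain $P$, started at $j\in\Gamma$, hits $v$ before $u$. It depends only on the rows of $P$ indexed by $\Gamma\setminus\{u,v\}$, and hence only on $(G[\Gamma],u,v)$.

Since $u'u$ is a bridge, an excursion from $u$ through $u'$ cannot reach $v$. By (1), the probability that an excursion from $u$ reaches $v$ is therefore
$$E_u=\sum_{j\in S}P_{uj}\chi(j)=\sum_{j\in S}p_j\,\chi(j)\,m(S\setminus\{j\})\big(1-p_{u'}b(S\setminus\{j\})\big)=Q\,(1-p_{u'}b_\Gamma).$$
Here $Q>0$ and $b_\Gamma$ depend only on $(G[\Gamma],u,v)$, and $b_\Gamma$ is a convex combination of the stated form.

Define $E_v$ in the same way. The chain observed on $\{u,v\}$ has two states, so $\pi_uE_u=\pi_vE_v$. Consequently,
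$$V(vv')-V(u'u)=\log\frac{E_u}{E_v}+\log\frac{m(N(v)\cap\Gamma)/p_v}{m(N(u)\cap\Gamma)/p_u},$$
which depends only on the stated data. If $\Gamma$ is symmetric, the last term vanishes and $E_v=Q(1-p_{v'}b_\Gamma)$. This gives the formula. ∎
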